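\documentclass[12pt]{article}

\usepackage[text={16cm,23cm},centering]{geometry}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Learning Large Girth Networks from Contagion:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2017, Supeesun and Fakcharoenphol proved that a network with large
girth and low path growth rate can be recovered exactly from the final
infected sets of independent cascades started at chosen seeds.  We
give a short, self-contained proof of their theorem, with the same
algorithm, hypotheses and query bound.  The proof compares the
contagion with its restriction to a shortest path tree rooted at the
seed.  One estimate for this comparison handles both edges and
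non-edges, and it replaces the conditioning and the nested case
analysis of the original argument.
\end{abstract}


\section{Introduction}
\label{section:intro}

When a disease or a rumor spreads over a network, an observer can
often tell who was reached, but not when or through which links.
Amin, Heidari, and Kearns~\cite{AHK2014} asked whether the links can
be recovered from such data under the {\em independent cascade
  model}~\cite{GLM2001, KKT2003}, and showed that they can when the
network is a tree.  Supeesun and Fakcharoenphol~\cite{SF2017} extended
this, for a learner who chooses the seeds, to networks with no short
cycles and with few paths between any two vertices.

This paper gives a simpler proof of that extension, which is the main
theorem of~\cite{SF2017}.  The proof has two steps.

{\bf Comparison with a tree.}  We run the contagion, with the same
coins, on the network and on a shortest path tree rooted at the seed.
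At any given vertex, the two outcomes rarely differ.

{\bf Looking at parents.}  In the tree, a vertex can be infected only
by its parent.  This fact, together with the comparison, gives both
the bound needed to accept an edge and the bound needed to reject a
non-edge.

Section~\ref{section:problem} sets up the problem and explains what we
take from earlier work and what we remove.
Section~\ref{section:large_girth} contains the whole proof.  The only
result that it quotes is the Chernoff bound.


\section{Definitions and Results}
\label{section:problem}

Let $G=(V,E)$ be an undirected network on $n$ vertices, not
necessarily connected.  A contagion begins with a {\em seed set} of
vertices infected at step $0$.  A vertex $x$ infected at step $t$
makes one attempt, at step $t+1$, to infect each neighbor $y$ that is
still uninfected.  The attempt succeeds with probability $p_{xy}$,
independently of all other attempts.  The {\em contagion parameter}
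$\Delta$ is the largest number such that all the $p_{xy}$ lie in
$[\Delta,1-\Delta]$.

In the {\em active model}, the learner knows $V$ and $\Delta$.  In
each round it picks a seed set and is told which vertices are
eventually infected in a new, independent contagion.  Its task is to
output $E$.

All paths below are simple, and $|P|$ is the number of edges of a path
$P$.  The {\em girth} $g$ is the minimum length of a cycle in $G$,
with $g=\infty$ for a forest.  The {\em path growth rate} $\rho$ is
the least nonnegative number such that, for every $d\geq 1$, any two
vertices are joined by at most $\rho^d$ paths of length $d$.

{\bf Previous Results.}  Suppose that the seed set $\{u\}$ is queried
$m$ times, and let $R_u(v)$ be the set of those rounds in which $v$ is
infected.  Amin {\em et al.}~\cite{AHK2014} learn a tree by accepting
$(u,v)$ when $R_u(v)\setminus R_u(w)$ is nonempty for every third
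vertex $w$.  Supeesun and Fakcharoenphol require these sets to have
more than $3\Delta^2m/8$ elements.  They
proved~\cite[Theorem~3.7]{SF2017} that this rule finds $E$ with
probability at least $1-\delta$ in
$O(\frac{n}{\Delta^2}\log\frac{n}{\delta})$ rounds, provided that
\begin{equation}\label{eq:hyp}
  1\leq\rho<\frac{1}{1-\Delta}
  \quad\mbox{and}\quad g\geq 2k,
  \quad\mbox{where }
  k=\left\lceil
  \frac{2\log\frac{\Delta}{2}+\log(1-\rho(1-\Delta))}
       {\log(\rho(1-\Delta))}\right\rceil .
\end{equation}
They also gave a separate result for bounded degree networks, which we
do not revisit.

Their proof, the only earlier one that we know, uses five lemmas and a
corollary.  Most of the work is in showing that, for an edge $(u,v)$,
the seed $u$ often infects $v$ but not $w$~\cite[Lemma~3.4]{SF2017}.
They condition on the success of $(u,v)$ and the failure of a second
edge near $u$.  The choice of that edge depends on whether $v$ is on a
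shortest path to $w$, which gives two cases.  The conditioning changes
the probabilities of the paths through $(u,v)$, so each case splits in
two, and one of the resulting subcases needs a reduction to even
girth.  Non-edges take two further lemmas, one for close pairs and one
for distant pairs.

{\bf Our Results.}  We prove the same statement, as
Theorem~\ref{thm:main}, without any of these case distinctions.  The
edge that we require to fail is the tree edge entering $w$, which does
not depend on $v$.  We then subtract the error of the tree comparison
instead of conditioning, so paths through $(u,v)$ need no special
treatment.  The same comparison rejects non-edges at all distances.
The subtraction gives an intermediate bound of $3\Delta^2/4$
where~\cite{SF2017} has $7\Delta^2/8$.  This costs nothing in the
theorem, since it is still twice the threshold $3\Delta^2/8$.

Several ingredients are borrowed.  Tossing the coins in advance is the
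live-edge method of Kempe, Kleinberg, and Tardos~\cite{KKT2003}.  The
use of girth to make alternative paths long, the geometric sum over
those paths, and the idea of letting one edge succeed and another fail
all appear in~\cite{SF2017}; we prove what we need of them.
Approximating a large girth model by a tree is also a familiar idea in
the learning of graphical models, e.g., in Netrapalli {\em et
  al.}~\cite{NBSS2012} and in Anandkumar and Valluvan~\cite{AV2013}.


\section{Learning Large Girth Networks}
\label{section:large_girth}

Assume~(\ref{eq:hyp}) throughout, and consider one round with seed set
$\{u\}$.  Each ordered pair $(x,y)$ of adjacent vertices is attempted
at most once, so we may toss all the coins beforehand.  Call $(x,y)$
{\em live} if its coin shows success, and call a path {\em live} if
all its steps are live in the direction of travel.  By induction on
$t$, a vertex is infected by step $t$ exactly when a live path of
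length at most $t$ leads to it from $u$.  Hence the final infected set
is
\[
  A=\{x : \mbox{some live path in $G$ leads from $u$ to $x$}\}.
\]
Fix, independently of the coins, a shortest path tree $T$ of the
component of $u$ in $G$, rooted at $u$, and let
\[
  B=\{x : \mbox{some live path in $T$ leads from $u$ to $x$}\}
  \subseteq A.
\]
Our first lemma compares the two sets.

\begin{lemma}\label{lemma:tree}
For every vertex $x$, we have $\Pr[x\in A\setminus B]\leq\Delta^2/4$.
\end{lemma}
\begin{proof}
If $x\in A\setminus B$, then some live path $Q$ from $u$ to $x$
differs from the path $P$ from $u$ to $x$ in $T$.  The union of $P$
and $Q$ contains a cycle, and $P$ is a shortest path, so
$2k\leq g\leq|P|+|Q|\leq 2|Q|$.  There are at most $\rho^d$ paths of
length $d$ from $u$ to $x$, and each is live with probability at most
$(1-\Delta)^d$.  With $\lambda=\rho(1-\Delta)\in(0,1)$, we get
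\[
  \Pr[x\in A\setminus B]\leq\sum_{d\geq k}\lambda^d
  =\frac{\lambda^k}{1-\lambda}\leq\frac{\Delta^2}{4},
\]
because $k$ is, by its definition, the least integer with
$\lambda^k\leq(1-\lambda)\Delta^2/4$.
\end{proof}

Algorithm~\ref{alg:girth} restates the algorithm of~\cite{SF2017}.
The tree $T$ appears only in its analysis.

\begin{algorithm}[h!]
\caption{The algorithm of Supeesun and Fakcharoenphol}\label{alg:girth}
\begin{algorithmic}
\STATE For each $u\in V$, query the seed set $\{u\}$ for $m$ rounds
and record the sets $R_u(v)$.
\STATE Output as edges all pairs $(u,v)$ of distinct vertices such that
\STATE \qquad $|R_u(v)\setminus R_u(w)|>3\Delta^2m/8$ for every
$w\in V\setminus\{u,v\}$.
\end{algorithmic}
\end{algorithm}

The count $|R_u(v)\setminus R_u(w)|$ is binomial, with $m$ trials and
success probability $\Pr[v\in A,\,w\notin A]$.  The next lemma shows
that this probability separates edges from non-edges.

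\begin{lemma}\label{lemma:gap}
Let $v\neq u$.
\begin{enumerate}
\item[(i)] If $(u,v)\in E$, then
  $\Pr[v\in A,\,w\notin A]\geq 3\Delta^2/4$ for every
  $w\in V\setminus\{u,v\}$.
\item[(ii)] If $(u,v)\notin E$, then
  $\Pr[v\in A,\,w\notin A]\leq\Delta^2/4$ for some
  $w\in V\setminus\{u,v\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $w$ is outside $T$, it is never infected, and the probability
is at least $p_{uv}\geq\Delta$.  Otherwise, let $w'$ be the parent of
$w$.  Since $v\neq w$, the pairs $(u,v)$ and $(w',w)$ have different
coins.  So with probability at least $\Delta^2$ the first is live and
the second is not, and then $v\in A$ and $w\notin B$.  By
Lemma~\ref{lemma:tree},
\[
  \Pr[v\in A,\,w\notin A]
  \geq\Pr[v\in A,\,w\notin B]-\Pr[w\in A\setminus B]
  \geq\Delta^2-\Delta^2/4 .
\]

(ii) If $v$ is outside $T$, it is never infected, and any third vertex
$w$ will do.  (One exists, since $\rho\geq1$ forces $G$ to have an
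edge.)  Otherwise, let $w$ be the parent of $v$, which is not $u$
because $(u,v)\notin E$.  Since $v\in B$ implies $w\in B\subseteq A$,
Lemma~\ref{lemma:tree} gives
\[
  \Pr[v\in A,\,w\notin A]\leq\Pr[v\in A\setminus B]\leq\Delta^2/4 .
  \qedhere
\]
\end{proof}

It remains to pass from probabilities to counts.  For a binomial
variable $X$ with $m$ trials and for $0<\mu\leq m$, the Chernoff bound
states that
\begin{align}
  \Pr[X\leq\mu/2]&\leq e^{-\mu/8}
    &&\mbox{if } \mathrm{E}[X]\geq\mu, \label{eq:lower}\\
  \Pr[X\geq3\mu/2]&\leq e^{-\mu/12}
    &&\mbox{if } \mathrm{E}[X]\leq\mu. \label{eq:upper}
\end{align}
(See~\cite[Theorems~4.4 and~4.5]{MU2005} for $\mathrm{E}[X]=\mu$.  The
forms above follow because $X$ increases stochastically with its
success probability.)

\begin{theorem}[Supeesun and Fakcharoenphol]\label{thm:main}
Let $G=(V,E)$ satisfy~(\ref{eq:hyp}), let $0<\delta<1$, and put
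$m=\lceil\frac{48}{\Delta^2}\ln\frac{n^3}{\delta}\rceil$.  Then
Algorithm~\ref{alg:girth} uses
$nm=O(\frac{n}{\Delta^2}\log\frac{n}{\delta})$ rounds, and its output
is $E$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
For distinct $u,v,w$, let $X=|R_u(v)\setminus R_u(w)|$.  If
$(u,v)\in E$, then for every $w$, Lemma~\ref{lemma:gap}(i)
and~(\ref{eq:lower}) with $\mu=3\Delta^2m/4$ give
\[
  \Pr[X\leq3\Delta^2m/8]\leq e^{-3\Delta^2m/32}\leq\delta/n^3 .
\]
If $(u,v)\notin E$, take $w$ from Lemma~\ref{lemma:gap}(ii).
Then~(\ref{eq:upper}) with $\mu=\Delta^2m/4$ gives
\[
  \Pr[X>3\Delta^2m/8]\leq e^{-\Delta^2m/48}\leq\delta/n^3 .
\]
We have listed at most $n^3$ events, so with probability at least
$1-\delta$ none of them occurs.  In that case the algorithm accepts
every edge and rejects every non-edge.
\end{proof}


\end{document}
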